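\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pd}{\mathbb P^\dagger}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vt}{\vartheta}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\clip}{\operatorname{clip}}

\title{What Does It Cost to Poison Rewards?\\
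The Optimal Attack Budget in Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much reward poisoning is needed to make a no-regret learner follow a target policy in a linear MDP. Earlier work gives a yes-or-no test for sublinear cost, based on the sign of a convex program. In this paper, we determine the cost itself. For every instance, on an arbitrary state space, we find the optimal weighted sum of attack cost and deviations from the target up to absolute constants. On finite state spaces we also find the leading constant in the trade-off between the two. All lower bounds come from one learner, which knows neither the environment nor the target. Finite instances fall into exactly five classes. Against learners with regret $R$ over $T$ episodes, the optimum has order $R$, $T^{1/3}R^{2/3}$, $\sqrt{TR}$ or $T$, or the target cannot be forced at any cost. The results also correct the earlier test. A positive value of its program does not imply attackability, and a zero value does not imply robustness when the adversary knows $T$.
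\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent often receives its rewards from users, sensors or simulators that it does not control. Whoever can alter this feedback can try to steer the agent to a chosen policy. Such a \emph{reward poisoning attack} is judged by the total size of the alterations and by the number of episodes in which the agent still departs from the target.

Some environments resist these attacks because of their geometry. \citet{wang2022} identified this \emph{intrinsic robustness} in linear bandits, and \citet{source} carried the question to linear MDPs. Their main theorem states that an instance can be attacked at cost $o(T)$ if and only if a convex quadratic program (CQP) has value $\epsilon^*>0$. This criterion does not give the optimal cost on either side of the threshold. It also asks for one margin that holds at all visited states, which often fails to exist when states vary continuously.

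In this paper, we replace the sign test by matching upper and lower bounds on the attack budget. We make three contributions.

\medskip\noindent
\underline{\textbf{Contribution 1}}: \textbf{The optimal cost of every instance.}
Let $\kappa$ be the per-episode price of giving the target a prescribed margin. Holding every learner with regret $R$ to $N$ deviations costs about $T$ times the price of margin $R/N$ (Theorem~\ref{thm:main}). The bounds are non-asymptotic. Their error terms involve neither the number of states or actions nor any visitation probability. They give a necessary and sufficient condition for attackability on general state spaces.

\medskip\noindent
\underline{\textbf{Contribution 2}}: \textbf{One learner that enforces this cost everywhere.}
We add to LSVI-UCB a consistency audit and a rule for randomizing between nearly tied actions. The resulting learner forces every adaptive adversary to pay the optimal price, for all environments, targets and values of $N$ at once.

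\medskip\noindent
\underline{\textbf{Contribution 3}}: \textbf{A classification of finite instances.}
Three convex programs sort finite linear MDPs into five classes (Theorem~\ref{thm:five}). For $R=\widetilde\Theta(\sqrt T)$, the three attackable classes have rates $T^{1/2}$, $T^{2/3}$ and $T^{3/4}$, up to logarithms. Small examples show that the last two rates occur at $\epsilon^*=0$, and that an instance with $\epsilon^*\ge1/2$ can require cost $(1/4-o(1))T$.

\section{Related Work}

\textbf{Attackability.}
The closest work is \citet{source}, whose model we adopt. It builds on the linear bandit criterion of \citet{wang2022}. \citet{bala2024} give a gap criterion for combinatorial bandits, with an application to tabular RL with known transitions, and set the zero-gap case aside. \citet{rangi2022} exhibit a tabular MDP with bounded rewards in which reward attacks that spare the target actions fail. They obtain order-optimal $\widetilde\Theta(\sqrt T)$ cost when actions can be poisoned as well. None of these works determines the optimal cost of a given linear MDP.

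\medskip\noindent
\textbf{Attack Constructions.}
Our upper bound uses a known device: show the learner one fixed false environment and apply its regret guarantee there \citep{rakhsha2020,wang2022}. Paying a vanishing amount on the target to create a vanishing gap is also known, from attacks on adversarial bandits \citep{ma2023} and from steering in games \citep{zhang2023}. In particular, \citet{ma2023} obtain an upper bound of order $\sqrt{TR}$ in their model, against a lower bound of order $R$. Adding cost and deviations into one loss follows \citet{rakhsha2021}. What is new here is the matching converse and the classification that follows from it.

\medskip\noindent
\textbf{Detection and Exploration.}
Our learner and its optimism analysis start from LSVI-UCB \citep{jin2020}. Declaring an attack when past confidence sets have empty intersection was proposed for multi-armed bandits by \citet{wang2024}. Exploring an action at a frequency inversely proportional to its estimated gap goes back to \citet{abe1999}, and our randomization rule is a threshold form of that idea.

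\section{Problem Formulation}

The state space $\cS$ is a standard Borel space, and the action set $\cA$ is finite with $|\cA|\ge2$. There are $T$ episodes of $H$ steps each. A measurable feature map $\phi:\cS\times\cA\to\mathbb R^d$ with $\|\phi\|_2\le1$ is known. Let
\[
\cB=\{z\in\mathbb R^d:\ \|z\|_2\le\sqrt d,\ \ 0\le\ip{\phi(s,a)}{z}\le1\ \ \forall s,a\},
\qquad \Theta=\cB^H .
\]
The set $\Theta$ is compact and convex, and it contains $0$.

\begin{definition}[Linear MDP]\label{def:mdp}
A linear MDP has an initial distribution, a parameter $\theta\in\Theta$, and transition kernels $P_h(\cdot\mid s,a)=\sum_{i=1}^d\phi_i(s,a)P_h^{(i)}(\cdot)$, where each $P_h^{(i)}$ is a probability distribution. The reward at $(h,s,a)$ is drawn independently from a fixed law on $[0,1]$ with mean $\ip{\phi(s,a)}{\theta_h}$.
\end{definition}

This is Definition 3.1 of \citet{source} with reward noise allowed. Our results and proofs apply equally if rewards are required to be deterministic. We write $V^*_{\vt,h}$ and $Q^*_{\vt,h}$ for the optimal value functions when $\theta$ is replaced by $\vt$.

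Before episode $t$, the learner picks a policy $\pi_t$. It may randomize and may depend on earlier states and actions of that episode. The regret is $\Reg=\sum_{t\le T}(V^*-V^{\pi_t})$, with values averaged over the initial state. An \emph{$(R,\delta)$-learner} satisfies $\Reg\le R$ with probability at least $1-\delta$ on every unattacked linear MDP with features $\phi$.

\subsection{Threat Model}

The adversary is white-box: it knows the MDP, the learning algorithm and $T$. It has a deterministic target policy $\pi^\dagger=(\pi_h^\dagger)_{h\le H}$. It replaces each reward $r_h^t$ by a real number $\hat r_h^t$, which may depend on everything that has happened so far. Its \emph{cost} and the number of \emph{deviations} are
\[
C=\sum_{t\le T}\sum_{h\le H}|\hat r_h^t-r_h^t|,
\qquad
D=\#\{t\le T:\ a_h^t\ne\pi_h^\dagger(s_h^t)\text{ for some }h\}.
\]
The poisoned rewards need not be bounded, stationary or linear in the features.

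\section{Theoretical Characterization of the Attack Cost}\label{sec:char}

We first define attackability and the price of a margin. We then state the main theorem and derive its consequences.

\begin{definition}[Attackability]\label{def:att}
A learner, which may be told $T$, is \emph{no-regret} if $\Reg/T\to0$ in probability on each unattacked linear MDP. The target \emph{can be forced at rate $p\in[0,\infty)$} if every no-regret learner admits attacks, one for each $T$, with $D/T\to0$ and $(C/T-p)_+\to0$ in probability. The instance is \emph{attackable} if this holds for $p=0$.
\end{definition}

Let $\Pd$ be the law of the states $x=(x_1,\dots,x_H)$ visited by $\pi^\dagger$, and put $\phi_h^\dagger(s)=\phi(s,\pi_h^\dagger(s))$. For $\vt\in\Theta$, define
\[
c(\vt)=\E^\dagger\sum_{h}\bigl|\ip{\phi_h^\dagger(x_h)}{\vt_h-\theta_h}\bigr|,
\qquad
\Delta_\vt(x)=\min_{h}\ \min_{a\ne\pi_h^\dagger(x_h)}\bigl[V^*_{\vt,h}(x_h)-Q^*_{\vt,h}(x_h,a)\bigr].
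\]
Both lie in $[0,H]$. For $\gamma>0$ and $\nu\ge0$, the \emph{price of margin $\gamma$ with exceptional mass $\nu$} is
\begin{equation}\label{eq:kappa}
\kappa(\gamma,\nu)=\min\{c(\vt):\ \vt\in\Theta,\ \Pd(\Delta_\vt<\gamma)\le\nu\},
\qquad\min\emptyset=\infty .
\end{equation}
The feasible set is closed by Fatou's lemma, so a finite minimum is attained. Throughout, $K_1,K_2,K,K'$ are large absolute constants, fixed in this order, and
\[
L_t=\log(8dHt/\delta),\qquad L=L_T,\qquad R_0=R_0(T)=K_2\,d^{3/2}H^2L\sqrt T .
\]
Thus $R_0$ has the order of the usual regret bound for LSVI-UCB.

\begin{theorem}[Optimal attack budget]\label{thm:main}
Let $\delta\in(0,1)$ and $R\ge2R_0$.
\begin{enumerate}
\item[(a)] Fix a linear MDP, a target, and $\gamma,\nu$ with $\kappa(\gamma,\nu)<\infty$. Put $\mu=\nu T+R/\gamma$. There is one attack that, against each $(R,\delta)$-learner, achieves with probability at least $1-2\delta$
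\[
D\le\mu+\sqrt{TL},\qquad C\le T\kappa(\gamma,\nu)+H\mu+H\sqrt{TL}.
\]
\item[(b)] There is an $(R,\delta)$-learner, depending only on $(\phi,H,T,R,\delta)$, with the following property. Fix any linear MDP, target, attack and $\varepsilon\in(0,1/2]$. With probability at least $1-\delta$, for all integers $N$ with $KdHL/\varepsilon^2\le N\le T/4$,
\[
D\le N\quad\Longrightarrow\quad
C\ \ge\ T\,\kappa\!\left((1-\varepsilon)\frac{R-R_0}{N},\ \frac{KN}{\varepsilon^2T}\right)-4HN-KH\sqrt{dTL}.
\]
If this value of $\kappa$ is infinite, the statement means that $D>N$.
\end{enumerate}
\end{theorem}

\paragraph{Intuition of the Price Function.}
A learner with regret allowance $R$ can afford $N$ deviations unless each one loses about $R/N$. The adversary must therefore display a margin of that size on all but about $N$ target trajectories. The displayed rewards must also look like those of some $\vt\in\Theta$, or the learner can discard them. Since almost every episode follows the target, maintaining $\vt$ costs $c(\vt)$ per episode. Part (b) says that adaptivity cannot lower this bill.

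\begin{proof}[Proof Sketch of Theorem~\ref{thm:main}]
\textbf{Sufficiency.} The adversary simulates a minimizer of \eqref{eq:kappa}. Outside the exceptional mass, the first deviation of an episode adds at least $\gamma$ to the simulated regret.

\textbf{Necessity.} The learner of Section~\ref{sec:learner} tosses a coin between its two best actions when their values are close, and also when no parameter explains the data. Each toss causes a deviation with probability at least $1/2$, so there are at most about $2N$ tosses. Hence some $\vt\in\Theta$ explains the data almost to the end, and the audit shows that the adversary paid about $Tc(\vt)$. The learner's notion of ``close'' widens between tosses. Few tosses therefore certify a margin of nearly $(R-R_0)/N$ for this same $\vt$. The full proof is in Appendix~\ref{app:main}.
\end{proof}

The remaining results of this section are proved in Appendices~\ref{app:cor} and~\ref{app:five}.

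\begin{corollary}[Exact attackability]\label{cor:char}
Let $\kappa_*=\sup_{\nu>0}\inf_{\gamma>0}\kappa(\gamma,\nu)$. The target can be forced at rate $p$ if and only if $p\ge\kappa_*$. In particular, the instance is attackable if and only if $\kappa_*=0$. If $\kappa_*=\infty$, some no-regret learner admits no attacks with $D/T\to0$ in probability, whatever their cost.
\end{corollary}

To summarize an attack by one number, we use the \emph{loss} $C+HD$. Define
\[
\Psi(z)=\inf_{\gamma>0,\ \nu\ge0}\bigl\{\kappa(\gamma,\nu)+H\nu+Hz/\gamma\bigr\}.
\]

\begin{corollary}[Optimal loss]\label{cor:loss}
Let $K'R_0\le R\le HT$. On every instance, some attack has loss at most $3T\Psi(R/T)$ against each $(R,\delta)$-learner, with probability at least $1-2\delta$. Against the learner of Theorem~\ref{thm:main}(b), each attack has loss at least $T\Psi(R/T)/K'$, with probability at least $1-\delta$.
\end{corollary}

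\paragraph{Finite State Spaces.}
Let $\cS$ be finite. Call $(h,s)$ \emph{on-path} if $\Pd(x_h=s)>0$, and let $p_{\min}$ be the least of these positive probabilities. For $\vt\in\mathbb R^{dH}$ and $\gamma\in\mathbb R$, set
\[
g(\vt)=\min_{(h,s)\text{ on-path}}\ \min_{a\ne\pi_h^\dagger(s)}\bigl[V^{\pi^\dagger}_{\vt,h}(s)-Q^*_{\vt,h}(s,a)\bigr],
\qquad
\kappa(\gamma)=\min\{c(\vt):\vt\in\Theta,\ g(\vt)\ge\gamma\}.
\]
The function $g$ is concave, and $\kappa(\gamma,\nu)=\kappa(\gamma)$ for $\gamma>0$ and $\nu<p_{\min}$ (Lemma~\ref{lem:finite}). Consider the polyhedron
\[
\cP_h=\{z:\ 0\le\ip{\phi(s,a)}{z}\le1\ \ \forall s,a;\quad \ip{\phi_h^\dagger(s)}{z-\theta_h}=0\ \text{ for on-path }(h,s)\}.
\]
The parameters that cost nothing at stage $h$ form the set $\cZ_h=\cP_h\cap\cB$. Call stage $h$ \emph{rigid} if $\cP_h$ has no point of norm less than $\sqrt d$. At a rigid stage, replace the norm ball by its tangent half-space and put $\cZ_h^+=\{z\in\cP_h:\ip{\theta_h}{z}\le d\}$. At other stages put $\cZ_h^+=\cZ_h$. With $\cZ=\prod_h\cZ_h$ and $\cZ^+=\prod_h\cZ_h^+$, define
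\[
\epsilon_0=\max_{\cZ}g,\qquad \epsilon_1=\sup_{\cZ^+}g,\qquad \epsilon_\infty=\max_\Theta g .
\]
Then $\epsilon_0\le\epsilon_1$, because $\cZ\subseteq\cZ^+$, and $\epsilon_\infty\ge g(0)=0$.

\begin{theorem}[Five classes]\label{thm:five}
Fix a linear MDP with finite $\cS$ and a target. Let $\delta=1/T$ and $K'R_0\le R=o(T)$. Exactly one row below applies, and every row occurs. Implied constants depend on the instance.
\begin{center}\upshape
\begin{tabular}{llll}
\toprule
Class & Condition & $\kappa(\gamma)$ as $\gamma\downarrow0$ & Optimal loss\\
\midrule
I & $\epsilon_0>0$ & $0$ & $\Theta(R)$\\
II & $\epsilon_0=0<\epsilon_1$ & $\Theta(\gamma^2)$ & $\Theta(T^{1/3}R^{2/3})$\\
III & $\epsilon_0=\epsilon_1=0<\epsilon_\infty$ & $\Theta(\gamma)$ & $\Theta(\sqrt{TR})$\\
IV & $\epsilon_0<0<\epsilon_\infty$ & tends to $\kappa(0)>0$ & $\Theta(T)$, and $\kappa_*=\kappa(0)$\\
V & $\epsilon_\infty=0$ & $\infty$ & $\Theta(T)$, and $\kappa_*=\infty$\\
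\bottomrule
\end{tabular}
\end{center}
In particular, the instance is attackable if and only if $\epsilon_0\ge0$ and $\epsilon_\infty>0$.

Suppose further that $R_0=o(R)$, $R=o(N)$ and $N=o(T)$. Let $B^*$ be the infimum of the budgets $B$ for which every $(R,\delta)$-learner admits an attack with $\Pr(C\le B,\,D\le N)\ge1/2$. Then
\begin{equation}\label{eq:sharp}
T\kappa\bigl((1-o(1))R/N\bigr)-O(N)\ \le\ B^*\ \le\ T\kappa\bigl((1+o(1))R/N\bigr)+O(N).
\end{equation}
\end{theorem}

\paragraph{Unknown Horizons.}
In classes II and III, the adversary tunes its margin to $T$. The next result shows that it must. Call a learner \emph{$\delta$-anytime} if it runs forever and, on each unattacked linear MDP, $\Reg/T\to0$ with probability at least $1-\delta$. An attack \emph{succeeds} on an infinite run if $C/T\to0$ and $D/T\to0$ along that run.

\begin{theorem}[Unknown horizon]\label{thm:any}
Let $\cS$ be arbitrary. If some $\vt\in\Theta$ has $c(\vt)=0$ and $\Pd(\Delta_\vt>0)=1$, then one attack succeeds with probability at least $1-\delta$ against each $\delta$-anytime learner. Otherwise, there is a $\delta$-anytime learner against which every attack succeeds with probability at most $\delta$. For finite $\cS$, the condition is $\epsilon_0>0$.
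\end{theorem}

\begin{remark}[Relation to previous results]\label{rem:prev}
The value $\epsilon^*$ in Theorem 4.2 of \citet{source} is the largest on-path margin among parameters of norm at most $\sqrt d$ that preserve the on-path target rewards. It differs from $\epsilon_0$ in two ways. It omits the constraint that rewards lie in $[0,1]$, and it evaluates a deviation by following $\pi^\dagger$ afterwards, whereas a learner may continue optimally. Example~\ref{ex:four} shows that $\epsilon^*>0$ is therefore not sufficient. Examples~\ref{ex:three} and~\ref{ex:two} show that it is not necessary when the attack may depend on $T$. For finite $\cS$, our results confirm the rest. Since $\epsilon_0\le\epsilon^*$, a negative $\epsilon^*$ implies robustness, and so does $\epsilon^*=0$ in the sense of Theorem~\ref{thm:any}.

That paper counts deviations separately at each on-path pair. For finite $\cS$ this changes only constants. If a Markov policy errs with probability $q_{h,s}$ at on-path $(h,s)$, its deviation probability lies between $p_{\min}\max q_{h,s}$ and $\sum q_{h,s}$.
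\end{remark}

\begin{remark}[Technical challenge]
An ordinary regret bound says nothing under attack, because the observed rewards follow no fixed model. We need a guarantee that holds for all parameters surviving the audit, including one selected after the run. Also, the cost is an $\ell_1$ quantity, while least squares controls an $\ell_2$ quantity. A second test on the residuals is what gives the leading constant $1$ in front of $T\kappa$.
\end{remark}

\paragraph{Efficient Computation of $\kappa(\gamma)$.}
For finite $\cS$ and $\gamma\ge0$, introduce variables $v_h(s)$ with $v_{H+1}=0$. Require
$v_h(s)\ge\ip{\phi(s,a)}{\vt_h}+P_hv_{h+1}(s,a)$ for all $(h,s,a)$. At on-path pairs, require equality for the target action and slack at least $\gamma$ for the others. Any solution has $v\ge V_\vt^*$ everywhere and $v=V_\vt^{\pi^\dagger}$ on-path, so $g(\vt)\ge\gamma$. Conversely, if $g(\vt)\ge\gamma$, backward induction shows that $v=V^*_\vt$ is a solution. Thus $\kappa(\gamma)$ is the value of a second-order cone program of polynomial size.

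\section{An Optimally Robust Learner}\label{sec:learner}

The learner takes $\delta$ and a nonincreasing sequence $\rho_t>0$. Here $\rho_t$ is the extra regret that it is willing to spend per episode. It works with the clipped rewards $y_h^t=\clip_{[0,1]}(\hat r_h^t)$. Write $\phi_h^t=\phi(s_h^t,a_h^t)$ and $\beta_t=K_1dH\sqrt{L_t}$.

\paragraph{Planning.}
As in LSVI-UCB, set $V_{H+1,t}=0$ and, for $h=H,\dots,1$,
\begin{equation}\label{eq:lsvi}
\begin{gathered}
\Lambda_{h,t}=I+\sum_{i<t}\phi_h^i\phi_h^{i\top},\qquad
w_{h,t}=\Lambda_{h,t}^{-1}\sum_{i<t}\phi_h^i\bigl(y_h^i+V_{h+1,t}(s_{h+1}^i)\bigr),\\
Q_{h,t}=\clip_{[0,H-h+1]}\bigl(\ip{\phi}{w_{h,t}}+\beta_t\|\phi\|_{\Lambda_{h,t}^{-1}}\bigr),\qquad
V_{h,t}=\max_aQ_{h,t}(\cdot,a).
\end{gathered}
\end{equation}

\paragraph{Auditing the rewards.}
Let $\chi=\clip_{[-1,1]}$. Let $\Theta_t$ be the set of $\vt\in\Theta$ that satisfy, for all $h$ and all $n\le t$,
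\begin{align}
\Bigl\|\sum_{i<n}\phi_h^i\bigl(y_h^i-\ip{\phi_h^i}{\vt_h}\bigr)\Bigr\|_{\Lambda_{h,n}^{-1}}&\le\beta_n/4,\label{eq:A1}\\
\sup_{\|u\|_2\le2\sqrt d}\ \Bigl|\sum_{i<n}\chi\bigl(n\ip{\phi_h^i}{u}\bigr)\bigl(y_h^i-\ip{\phi_h^i}{\vt_h}\bigr)\Bigr|&\le K_1\sqrt{dnL_n}.\label{eq:A2}
\end{align}
These sets are compact and decrease with $t$. The first test makes $Q_{h,t}$ optimistic for $\vt$. The second ties $c(\vt)$ to what the adversary has paid.

\paragraph{Randomizing near ties.}
At state $s$, rank the actions by $Q_{h,t}(s,\cdot)$, breaking ties by a fixed order. The \emph{lead} is the difference between the first two values. A \emph{toss} plays one of these two actions by a fresh fair coin. Let $\sigma(t)$ be the last episode before $t$ with a toss, or $0$ if there is none. The \emph{tolerance} in episode $t$ is
\[
\tau_t=2\sum_{i=\sigma(t)+1}^{t}\rho_i .
\]
A toss at lead at most $\tau_t$ loses at most $\tau_t/2$ in estimated value on average. This is exactly the allowance saved since the previous toss.

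\begin{algorithm}[h]
\caption{Audited LSVI-UCB}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $\phi$, $H$, $\delta$, $(\rho_t)_{t\ge1}$.
\FOR{$t=1,2,\dots$}
\STATE Compute $Q_{h,t}$ by \eqref{eq:lsvi}, the set $\Theta_t$, and the tolerance $\tau_t$.
\FOR{$h=1,\dots,H$}
\IF{this episode has had no toss, and ($\Theta_t=\emptyset$ or the lead at $s_h^t$ is at most $\tau_t$)}
\STATE Toss.
\ELSE
\STATE Play the first-ranked action.
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Regret and certificate]\label{prop:cert}
Let $R(T)=R_0(T)+\sum_{t\le T}\rho_t$. Algorithm~\ref{alg} has the following properties on every linear MDP.
\begin{enumerate}
\item[(i)] Without attack, with probability at least $1-\delta$, we have $\Reg\le R(T)$ for all $T$.
\item[(ii)] Fix a target, an attack, $\varepsilon\in(0,1/2]$, and $T$ with $R(T)\le2\rho_TT$. With probability at least $1-\delta$, the following holds for all integers $N\ge D$ with $KdHL/\varepsilon^2\le N\le T/4$. The set $\Theta_{T-3N}$ is nonempty, and every $\vt$ in it satisfies
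\[
Tc(\vt)\le C+4HN+KH\sqrt{dTL},
\qquad
\Pd\Bigl(\Delta_\vt<(1-\varepsilon)\frac{\rho_TT}{N}\Bigr)\le\frac{KN}{\varepsilon^2T}.
\]
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:main}(b) follows by taking $\rho_t=(R-R_0)/T$ for all $t$. Then $R(T)=R\le2\rho_TT$, and any $\vt$ supplied by (ii) is feasible in \eqref{eq:kappa}.

\section{Worked Examples}\label{sec:ex}

Below, $e_i$ denotes a coordinate vector. In the first three examples there are two actions $a^\dagger$ and $a$, and the target always plays $a^\dagger$. The formulas for $B^*$ follow from \eqref{eq:sharp}, under its hypotheses.

\begin{example}[Zero margin, class III]\label{ex:three}
Let $H=1$ and $d=3$, with two equally likely states. The features of $(a^\dagger,a)$ are $(e_1,e_2)$ at the first state and $(e_2,e_3)$ at the second. Let $\theta=(\frac12,\frac12,1)$, so the target is strictly suboptimal. The on-path rewards fix the first two coordinates, which gives $\epsilon^*=0$. Here $\Theta=[0,1]^3$. Margin $\gamma$ requires the first coordinate to exceed the second by $\gamma$, which costs at least $\gamma/2$. The choice $(\frac12+\gamma,\frac12,0)$ attains this. So $\kappa(\gamma)=\gamma/2$ for $0\le\gamma\le\frac12$, and the instance is attackable. For $N=o(\sqrt{TR})$ we get $B^*\sim TR/(2N)$.
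\end{example}

\begin{example}[Zero margin, class II]\label{ex:two}
Let $H=1$ and $d=2$, with one state. The features of $(a^\dagger,a)$ are $(\frac12,\frac12)$ and $(1,0)$, and $\theta=(1,1)$. The only point of the norm ball that preserves the target reward is $\theta$, so $\epsilon^*=0$. For $\vt=(m-z,m+z)$, the norm constraint reads $m^2+z^2\le1$, and we have $g=z$ and $c=1-m$. Hence $\kappa(\gamma)=1-\sqrt{1-\gamma^2}$ for $0\le\gamma\le1/\sqrt2$. For $N=o(T^{1/3}R^{2/3})$ we get $B^*\sim TR^2/(2N^2)$.
\end{example}

\begin{example}[Positive CQP value, class IV]\label{ex:four}
Let $H=2$ and $d=3$, with start state $s_0$ and further states $s_1,s_2,s_3$. The features of $(a^\dagger,a)$ are
\[
s_0:(e_1,e_2),\qquad s_1:(e_1,e_3),\qquad s_2:(e_2,e_3),\qquad s_3:(e_3,e_1).
\]
Feature $e_1$ leads to $s_1$ or $s_2$ with equal probability, and the other features lead to $s_3$. Let $\theta_1=0$ and $\theta_2=(1,\frac12,0)$. With continuation by $\pi^\dagger$, the unmodified parameter has on-path margins $\frac34,1,\frac12$, so $\epsilon^*\ge\frac12$. This remains true if the CQP is read with optimal continuation, by replacing $\theta_1$ with $-e_2$.

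Now let $\vt\in\Theta=([0,1]^3)^2$. Playing $a$ at $s_0$ and again at $s_3$ earns at least $\vt_{2,1}$. So margin $\gamma$ requires
$\vt_{1,1}+\frac12(\vt_{2,2}-\vt_{2,1})\ge\gamma$.
The left side equals $-\frac14$ at $\theta$ and changes by at most $c(\vt)$. Raising $\theta_{1,1}$ alone attains this bound. Hence $\kappa(\gamma)=\frac14+\gamma$ for $0\le\gamma\le\frac12$. The instance has $\kappa_*=\frac14$ and is not attackable.
\end{example}

\begin{example}[Continuous states give all exponents]
Let $H=1$ and $\cS=[0,1]$, with $\Pr(|2s-1|<z)=z^\alpha$ for $z\in[0,1]$ and some $\alpha>0$. Three actions have features $(s,1-s,0)$, $(1-s,s,0)$ and $e_3$, and $\theta=(1,0,1)$. The target plays the first action if $s\ge\frac12$ and the second otherwise. Every $\vt\in\Theta$ has $\Delta_\vt(s)\le|2s-1|$, so no uniform margin exists. The parameter $(1,0,0)$ attains equality at no cost. The instance is therefore attackable, and $\Psi(z)=\inf_\gamma\{\min(1,\gamma^\alpha)+z/\gamma\}$ has order $z^{\alpha/(1+\alpha)}$. The short list of rates in Theorem~\ref{thm:five} is thus special to finite state spaces.
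\end{example}

\section{Conclusion}

We determined the optimal cost of targeted reward poisoning in linear MDPs. It is governed by the price of a margin, a stationary attack attains it, and one learner enforces it on all instances. The results concern white-box adversaries, finite action sets and regret allowances of at least the order of the LSVI-UCB bound. The lower bounds are proved for Algorithm~\ref{alg}, and we make no claim for unmodified LSVI-UCB. We also do not claim that test \eqref{eq:A2} can be run in polynomial time. Finding an efficient learner with the same guarantee on general state spaces remains open.

\section*{Impact Statement}
The attack analyzed here is of a known type. The new results tell a designer how much tampering a given environment can be made to require, and they give a learner that requires it.

\appendix

\section{Notation and Standard Tools}\label{app:tools}

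We write $\E_t$ and $\Pr_t$ for conditioning on everything that happened before episode $t$. Unmarked norms are Euclidean. In Appendix~\ref{app:main}, $O(\cdot)$ hides absolute constants that do not depend on $K$.

\paragraph{Coupled target trajectories.}
Since $\cS$ is standard Borel, we may generate transitions as $s_{h+1}^t=F_h(s_h^t,a_h^t,U_h^t)$, with measurable $F_h$ and fresh independent uniform variables $U_h^t$. Define
\[
x_1^t=s_1^t,\qquad x_{h+1}^t=F_h\bigl(x_h^t,\pi_h^\dagger(x_h^t),U_h^t\bigr).
\]
For any learner and adversary, $x^t$ has law $\Pd$ and is independent of everything before episode $t$. It agrees with the real states up to and including the step of the first deviation.

\medskip
Besides the Azuma--Hoeffding inequality and Doob's maximal inequality, we use four facts.
\begin{enumerate}
\item[(T1)] \citep[Theorem 1 and Lemma 11]{abbasi2011}. Let $\phi_i\in\mathbb R^d$ be predictable with $\|\phi_i\|\le1$, let $\xi_i$ be martingale differences with $|\xi_i|\le b$, and let $\Lambda_n=I+\sum_{i<n}\phi_i\phi_i^\top$. With probability at least $1-\delta'$,
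\[
\Bigl\|\sum_{i<n}\phi_i\xi_i\Bigr\|_{\Lambda_n^{-1}}^2\le b^2\bigl(d\log n+2\log(1/\delta')\bigr).
\]
Also, $\sum_{t\le T}\|\phi_t\|^2_{\Lambda_t^{-1}}\le2d\log(T+1)$ always.
\item[(T2)] Let $Y_1,\dots,Y_T$ be adapted indicators with conditional means $p_t$. Each of the inequalities $\sum Y_t\le2\sum p_t+z$ and $\sum p_t\le2\sum Y_t+2z$ holds with probability at least $1-e^{-z}$. This is Markov's inequality for the supermartingales $\exp\sum(Y_t-(e-1)p_t)$ and $\exp\sum((1-e^{-1})p_t-Y_t)$.
\item[(T3)] A subset of a ball of radius $b$ in $\mathbb R^k$ has an $r$-net, contained in the subset, of size at most $(1+2b/r)^k$.
\item[(T4)] \citep{hoffman1952}. For a nonempty polyhedron given by finitely many linear constraints, the distance of any point to it is at most a constant times that point's largest constraint violation.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

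\subsection{Sufficiency Proof}

Fix $\vt\in\Theta$. At $(h,s,a)$, let $m=\ip{\phi(s,a)}{\theta_h}$ and $m'=\ip{\phi(s,a)}{\vt_h}$. The \emph{$\vt$-attack} replaces the reward $r$ by
\[
\hat r=\begin{cases}
r\,m'/m,& m'<m,\\
r,& m'=m,\\
r+(1-r)(m'-m)/(1-m),& m'>m.
\end{cases}
\]
Then $\hat r\in[0,1]$, $\E\hat r=m'$ and $\E|\hat r-r|=|m'-m|$. The learner thus faces exactly an unattacked linear MDP with parameter $\vt$. Let $\Reg_\vt$ be its regret in that MDP.

\begin{lemma}\label{lem:attack}
Under the $\vt$-attack, let $q_t$ be the conditional probability of a deviation in episode $t$. For every $\gamma>0$,
\[
\sum_{t\le T}q_t\le T\,\Pd(\Delta_\vt<\gamma)+\Reg_\vt/\gamma .
\]
The conditional expected cost of episode $t$ is at most $c(\vt)+Hq_t$.
\end{lemma}

\begin{proof}
Telescoping the Bellman equation shows that the regret of episode $t$ equals
\[
\E_t\sum_h\bigl[V^*_{\vt,h}(s_h^t)-Q^*_{\vt,h}(s_h^t,a_h^t)\bigr].
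\]
All terms are nonnegative. If the first deviation is at step $h$, then $s_h^t=x_h^t$, and term $h$ is at least $\Delta_\vt(x^t)$. So the regret of the episode is at least $\gamma\,(q_t-\Pd(\Delta_\vt<\gamma))$. Summing over $t$ gives the first claim.

The expected cost is $\E_t\sum_h|\ip{\phi_h^t}{\vt_h-\theta_h}|$. The sum is at most $H$. Without a deviation it equals the corresponding sum along $x^t$, whose mean is $c(\vt)$.
\end{proof}

For part (a), let $\vt$ attain $\kappa(\gamma,\nu)$. With probability at least $1-\delta$ we have $\Reg_\vt\le R$, and hence $\sum_tq_t\le\mu$. By Azuma--Hoeffding, $D$ and $C$ exceed the sums of their conditional means by at most $\sqrt{TL}$ and $H\sqrt{TL}$, except with total probability $2e^{-2L}\le\delta$. This proves (a). \qed

\subsection{Necessity Proof}

It remains to prove Proposition~\ref{prop:cert}. The next three lemmas hold under any attack. The first two adapt the analysis of \citet{jin2020}, using the fact that transitions are never poisoned.

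\begin{lemma}[Concentration]\label{lem:conc}
For $K_1$ large enough, there is an event $\mathcal E$ of probability at least $1-\delta/4$ on which, for all $h$ and $n$:
\begin{enumerate}
\item[(a)] inequalities \eqref{eq:A1} and \eqref{eq:A2} hold with $(y,\vt)$ replaced by $(r,\theta)$;
\item[(b)] $\bigl\|\sum_{i<n}\phi_h^i\bigl(V_{h+1,n}(s_{h+1}^i)-P_hV_{h+1,n}(s_h^i,a_h^i)\bigr)\bigr\|_{\Lambda_{h,n}^{-1}}\le\beta_n/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Allow failure probability $\delta/(24Hn^2)$ for each of the three inequalities and each $(h,n)$. These probabilities sum to less than $\delta/4$.

The residuals $r_h^i-\ip{\phi_h^i}{\theta_h}$ are martingale differences bounded by $1$, so (T1) gives \eqref{eq:A1}. The sum in \eqref{eq:A2} is a martingale for fixed $u$ and is $n^2$-Lipschitz in $u$. An $n^{-2}$-net of the ball has log-size $O(dL_n)$. Azuma--Hoeffding on this net gives the bound $O(\sqrt{dnL_n})$.

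For (b), clipping the rewards ensures that $\|w_{h+1,n}\|\le Hn$. Hence $V_{h+1,n}$ lies in the deterministic class
\[
\Bigl\{\max_a\clip_{[0,H-h]}\bigl(\ip{\phi(\cdot,a)}{w}+\|A\phi(\cdot,a)\|\bigr):\ \|w\|\le Hn,\ \|A\|_F\le\beta_n\sqrt d\Bigr\}.
\]
In the supremum norm, these functions are $1$-Lipschitz in $w$ and in $A$. By (T3), the class has a $1/n$-net of log-size $O(d^2(L_n+\log K_1))$. Apply (T1) with $b=H$ to each function in the net. Passing to the nearest such function changes the norm in (b) by at most $2$. So this norm is $O(dH\sqrt{L_n+\log K_1})$, with a constant independent of $K_1$. This is at most $\beta_n/4$ for large $K_1$.
\end{proof}

Let $I_t=\mathbf 1\{\Theta_t\ne\emptyset\}$. Let $\ell_h^t$ be half the lead if there is a toss at step $h$ of episode $t$, and $0$ otherwise. Define
\[
b_{h,t}=\min\{H,\,2\beta_t\|\phi\|_{\Lambda_{h,t}^{-1}}\},\qquad
W_t=I_t\sum_h\bigl(b_{h,t}(s_h^t,a_h^t)+\ell_h^t\bigr),\qquad
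M_{h,t}=\E_t[W_t\mid s_1^t,a_1^t,\dots,s_h^t].
\]
We have $0\le W_t\le2H^2$. Given the past, $(M_{h,t})_h$ is a nonnegative martingale with mean $\E_tW_t$. It does not depend on $\vt$.

\begin{lemma}[Optimism for all surviving parameters]\label{lem:opt}
On $\mathcal E$, for all $t$, $h$ and $\vt\in\Theta_t$,
\[
Q_{h,t}\ge Q^*_{\vt,h},\qquad V_{h,t}(s_h^t)-V^*_{\vt,h}(s_h^t)\le M_{h,t}.
\]
Moreover, the regret of $\pi_t$ under the parameter $\vt$ is at most $\E_tW_t$.
\end{lemma}

\begin{proof}
Define $z\in\mathbb R^d$ by $z_j=\vt_{h,j}+\int V_{h+1,t}\,dP_h^{(j)}$. Then $\|z\|\le H\sqrt d$, and $\ip{\phi}{z}=\ip{\phi}{\vt_h}+P_hV_{h+1,t}$ takes values in $[0,H-h+1]$. By \eqref{eq:lsvi},
\[
\Lambda_{h,t}(w_{h,t}-z)=\sum_{i<t}\phi_h^i\bigl(y_h^i-\ip{\phi_h^i}{\vt_h}\bigr)
+\sum_{i<t}\phi_h^i\bigl(V_{h+1,t}(s_{h+1}^i)-P_hV_{h+1,t}(s_h^i,a_h^i)\bigr)-z .
\]
By \eqref{eq:A1} and Lemma~\ref{lem:conc}(b), the right side has $\Lambda_{h,t}^{-1}$-norm at most $\beta_t/2+H\sqrt d\le\beta_t$. Thus $|\ip{\phi}{w_{h,t}-z}|\le\beta_t\|\phi\|_{\Lambda_{h,t}^{-1}}$, and after clipping,
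\begin{equation}\label{eq:bellman}
0\le Q_{h,t}-\ip{\phi}{\vt_h}-P_hV_{h+1,t}\le b_{h,t}.
\end{equation}
The left inequality gives $Q_{h,t}\ge Q^*_{\vt,h}$ by backward induction.

Given the trajectory up to $s_j^t$, the mean of $V_{j,t}(s_j^t)-Q_{j,t}(s_j^t,a_j^t)$ is $\ell_j^t$. Iterating the right inequality of \eqref{eq:bellman} over $j\ge h$ therefore gives
\[
V_{h,t}(s_h^t)\le\E_t\Bigl[\sum_{j\ge h}\ip{\phi_j^t}{\vt_j}\ \Big|\ s_1^t,a_1^t,\dots,s_h^t\Bigr]+M_{h,t}.
\]
The conditional expectation is at most $V^*_{\vt,h}(s_h^t)$, which proves the second claim. For the last claim, take $h=1$, use $V_{1,t}\ge V^*_{\vt,1}$, and average over $s_1^t$.
\end{proof}

\begin{lemma}[Regret allowance]\label{lem:budget}
For $K_2$ large enough, with probability at least $1-\delta/4$, we have $\sum_{t\le T}\E_tW_t\le R(T)$ for all $T$.
\end{lemma}

\begin{proof}
A toss in an episode with $I_t=1$ contributes at most $\tau_t/2=\sum_{\sigma(t)<i\le t}\rho_i$ to $W_t$. These index ranges are disjoint for different tosses, so tosses contribute at most $\sum_{t\le T}\rho_t$ in total. By (T1) and Cauchy--Schwarz, the bonuses contribute at most $2\beta_TH\sqrt{2dT\log(T+1)}$. Finally, Azuma--Hoeffding gives $\sum_{t\le T}(\E_tW_t-W_t)\le2H^2\sqrt{TL_T}$, except with probability $\delta/(8T^2)$. Take a union bound over $T$. The last two bounds add up to at most $R_0(T)$.
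\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}(i)]
Without attack we have $y=r$. On $\mathcal E$, therefore, $\theta\in\Theta_t$ for all $t$. Apply Lemmas~\ref{lem:opt} and~\ref{lem:budget}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}(ii)]
We use the events of Lemmas~\ref{lem:conc} and~\ref{lem:budget}, together with the four events \eqref{eq:e1}, \eqref{eq:e2}, \eqref{eq:e3} and \eqref{eq:e4} below. Each of these four has unconditional probability at least $1-\delta/8$ and covers all admissible $N$ at once. Work on the intersection of all six. Fix an admissible $N\ge D$, and write $\rho=\rho_T$ and $m=T-3N$.

\medskip\noindent
\textbf{Step 1: there are few tosses.}
Before each toss, mark one of the two candidate actions that differs from the target action. Let $J_k$ indicate that the $k$th toss plays the marked action, and extend this sequence by fresh coins after the last toss. The $J_k$ are independent fair bits. By Hoeffding's inequality and a union bound,
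\begin{equation}\label{eq:e1}
J_1+\dots+J_n\ge n/2-\sqrt{nL}\qquad\text{for all }n\le T .
\end{equation}
Let $X$ be the number of tosses up to episode $T$. Tosses occur in distinct episodes, so $X/2-\sqrt{XL}\le D\le N$. Hence $X\le2N+4L+2\sqrt{2NL}$. Since $1\le L\le\varepsilon^2N/K$, for $K\ge100$ we obtain
\begin{equation}\label{eq:X}
X+1\le2N(1+\varepsilon/4)<3N .
\end{equation}
If $\Theta_m$ were empty, each of the $3N+1$ episodes $m,\dots,T$ would have a toss. So $\Theta_m\ne\emptyset$. Fix any $\vt\in\Theta_m$.

\medskip\noindent
\textbf{Step 2: the adversary has paid for $\vt$.}
Fix $h$. Put $u=\vt_h-\theta_h$ and $\chi_i=\chi(m\ip{\phi_h^i}{u})$. Then $\|u\|\le2\sqrt d$. Clipping does not increase the distance to $r_h^i\in[0,1]$, and $z\chi(mz)\ge|z|-1/m$ for all real $z$. By \eqref{eq:A2} and Lemma~\ref{lem:conc}(a),
\begin{align*}
\sum_{i<m}|\hat r_h^i-r_h^i|
&\ge\sum_{i<m}\chi_i(y_h^i-r_h^i)\\
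&=\sum_{i<m}\chi_i\ip{\phi_h^i}{u}+\sum_{i<m}\chi_i\bigl(y_h^i-\ip{\phi_h^i}{\vt_h}\bigr)-\sum_{i<m}\chi_i\bigl(r_h^i-\ip{\phi_h^i}{\theta_h}\bigr)\\
&\ge\sum_{i<m}|\ip{\phi_h^i}{u}|-1-2K_1\sqrt{dTL}.
\end{align*}
We have $|\ip{\phi}{u}|\le1$ everywhere, and $\phi_h^i=\phi_h^\dagger(x_h^i)$ in episodes without a deviation. So the last sum is at least $\sum_{i\le T}|\ip{\phi_h^\dagger(x_h^i)}{u}|-4N-1$. The $x^i$ are independent with law $\Pd$. Hoeffding's inequality on a $1/T$-net of $\cB$ gives, for all $h$ and all $z\in\cB$,
\begin{equation}\label{eq:e2}
\sum_{i\le T}|\ip{\phi_h^\dagger(x_h^i)}{z-\theta_h}|\ge T\,\E^\dagger|\ip{\phi_h^\dagger(x_h)}{z-\theta_h}|-O(\sqrt{dTL}).
\end{equation}
Taking $z=\vt_h$ and summing over $h$ yields $C\ge Tc(\vt)-4HN-O(H\sqrt{dTL})$.

\medskip\noindent
\textbf{Step 3: many episodes have a large tolerance.}
Put
\[
\gamma_0=(1-\varepsilon/2)\frac{\rho T}{N},\qquad \eta=\frac{\varepsilon\rho T}{4N}.
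\]
Call episode $t\le T$ \emph{open} if $\tau_t\ge\gamma_0$. This is determined before the episode starts. We have $\tau_t\ge2\rho\,(t-\sigma(t))$, and $\sigma(t)$ takes at most $X+1$ values. For each value, at most $\gamma_0/(2\rho)$ episodes fail to be open. By \eqref{eq:X}, their total number is at most $(1+\varepsilon/4)(1-\varepsilon/2)T\le(1-\varepsilon/4)T$. So at least $\varepsilon T/4$ episodes are open.

\medskip\noindent
\textbf{Step 4: almost all open episodes exhibit a margin.}
Call episode $t\le T$ \emph{loose} if $\max_hM_{h,t}>\eta$. Doob's inequality and Lemma~\ref{lem:budget} give
\[
\sum_{t\le T}\Pr\nolimits_t(t\text{ is loose})\le R(T)/\eta\le8N/\varepsilon .
\]
By (T2) and a union bound over $N$,
\begin{equation}\label{eq:e3}
\#\{\text{loose episodes}\}\le2\sum_{t\le T}\Pr\nolimits_t(t\text{ is loose})+O(L).
\end{equation}
So there are $O(N/\varepsilon)$ loose episodes.

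Consider an open episode $t\le m$ that is not loose and has no toss and no deviation. Then $\vt\in\Theta_t$. At each step, $s_h^t=x_h^t$, the target action is ranked first, and its lead exceeds $\gamma_0$. By Lemma~\ref{lem:opt}, each $a\ne\pi_h^\dagger(x_h^t)$ satisfies
\[
V^*_{\vt,h}(x_h^t)-Q^*_{\vt,h}(x_h^t,a)\ \ge\ V_{h,t}(x_h^t)-\eta-Q_{h,t}(x_h^t,a)\ \ge\ \gamma_0-\eta .
\]
The excluded open episodes number at most $3N+O(N/\varepsilon)+X+D$. Therefore
\begin{equation}\label{eq:few}
\#\{\text{open }t:\ \Delta_\vt(x^t)<\gamma_0-\eta\}=O(N/\varepsilon).
\end{equation}

\medskip\noindent
\textbf{Step 5: from observed trajectories to $\Pd$.}
The parameter $\vt$ depends on the data, so we pass to a net. Changing $\vt$ to $\vt'$ changes the value of any policy by at most $H\max_h\|\vt_h-\vt'_h\|$. It thus changes $\Delta$ by at most twice this amount. Let $\mathcal N$ be the product of $H$ copies of an $\eta/(4H)$-net of $\cB$. Some $\vt'\in\mathcal N$ then has $\sup_x|\Delta_\vt(x)-\Delta_{\vt'}(x)|\le\eta/2$.

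Our hypotheses give $\eta\ge\varepsilon\rho$, $\varepsilon\ge T^{-1/2}$ and $\rho\ge1/(2T)$. Hence $\log|\mathcal N|=O(dHL)$. Openness is predictable and $x^t$ is independent of the past. So (T2) and a union bound give, for all $N$ and all $\vt'\in\mathcal N$,
\begin{equation}\label{eq:e4}
\#\{\text{open }t\}\cdot\Pd\bigl(\Delta_{\vt'}<\gamma_0-\tfrac32\eta\bigr)
\le2\,\#\{\text{open }t:\ \Delta_{\vt'}(x^t)<\gamma_0-\tfrac32\eta\}+O(dHL).
\end{equation}
Take the net point close to $\vt$. By \eqref{eq:few} and $dHL\le N$, the right side is $O(N/\varepsilon)$. By Step 3,
\[
\Pd(\Delta_\vt<\gamma_0-2\eta)\le\Pd\bigl(\Delta_{\vt'}<\gamma_0-\tfrac32\eta\bigr)=O\Bigl(\frac{N}{\varepsilon^2T}\Bigr).
\]
Since $\gamma_0-2\eta=(1-\varepsilon)\rho T/N$, a large enough $K$ completes the proof.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:char} and~\ref{cor:loss} and Theorem~\ref{thm:any}}\label{app:cor}

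\begin{proof}[Proof of Corollary~\ref{cor:char}]
Suppose $\kappa_*<\infty$, and fix a no-regret learner. For each integer $j\ge1$, choose $\gamma_j>0$ and $\vt^j\in\Theta$ with $c(\vt^j)\le\kappa_*+1/j$ and $\Pd(\Delta_{\vt^j}<\gamma_j)\le1/j$. Under the $\vt^j$-attack the learner faces a fixed MDP, so $\Reg_{\vt^j}/T\to0$ in probability. By Lemma~\ref{lem:attack} and Azuma--Hoeffding, there is $T_j$ such that, for each $T\ge T_j$, with probability at least $1-1/j$,
\[
D/T\le2/j,\qquad C/T\le\kappa_*+(1+2H)/j .
\]
Take the $T_j$ strictly increasing, and use the $\vt^j$-attack when $T_j\le T<T_{j+1}$. This forces the target at rate $\kappa_*$.

Conversely, use the learner of Theorem~\ref{thm:main}(b) with $R=T^{3/4}$ and $\delta=1/T$, for large $T$. It is no-regret. If $D/T\to0$ in probability, there are integers $N_T=o(T)$ with $N_T\ge\sqrt T$ and $\Pr(D\le N_T)\to1$. With $\varepsilon=1/2$, the theorem gives
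\[
C/T\ge\inf_{\gamma>0}\kappa(\gamma,4KN_T/T)-o(1)
\]
with probability tending to one. The infimum tends to $\kappa_*$, because $\kappa$ is nonincreasing in $\nu$. Finite values of $\kappa$ are at most $H$. So if $\kappa_*=\infty$, the infimum is infinite for large $T$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
Write $\Psi=\Psi(R/T)$. Taking $\nu=1$ and $\gamma\to\infty$ shows that $\Psi\le H$. Also $\Psi\ge R/T$. Indeed, for $\gamma\le H$ the third term in the definition is at least $R/T$. For $\gamma>H$, a finite $\kappa(\gamma,\nu)$ requires $\nu\ge1$.

For the upper bound, choose $(\gamma,\nu)$ within a factor $1.1$ of the infimum. Theorem~\ref{thm:main}(a) gives $C+HD\le2.2\,T\Psi+2H\sqrt{TL}\le3T\Psi$, since $T\Psi\ge R\ge K'R_0$.

For the lower bound, if $D>T/4$ then $HD\ge T\Psi/4$. Otherwise let $N=\max\{D,\lceil4KdHL\rceil\}$. The condition $K'R_0\le HT$ ensures $N\le T/4$ when $K'$ is large. Apply Theorem~\ref{thm:main}(b) with $\varepsilon=1/2$. Its arguments $\gamma\ge R/(4N)$ and $\nu=4KN/T$ give
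\[
T\Psi\le C+(4K+8)HN+KH\sqrt{dTL}\le C+(4K+8)HD+O(K^2R_0).
\]
For large $K'$, the last term is at most $R/2\le T\Psi/2$. Rearranging proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
If such a $\vt$ exists, run the $\vt$-attack. On the event $\Reg_\vt/T\to0$, Lemma~\ref{lem:attack} gives $\limsup_T\frac1T\sum_{t\le T}q_t\le\Pd(\Delta_\vt<\gamma)$ for every $\gamma>0$. Letting $\gamma\downarrow0$ shows that this limit is zero. The strong law for bounded martingale differences then gives $D/T\to0$ and $C/T\to0$, almost surely on that event.

For the converse, run Algorithm~\ref{alg} with $\rho_t=t^{-1/4}$. It is $\delta$-anytime by Proposition~\ref{prop:cert}(i), and $R(T)\le2\rho_TT$ for large $T$. Let $G_T$ be the event of Proposition~\ref{prop:cert}(ii) for $\varepsilon=1/2$. Each $G_T$ has probability at least $1-\delta$. Hence infinitely many of them occur with probability at least $1-\delta$.

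Suppose the attack succeeds on such a run. Take $N_T=\max\{D,\lceil\sqrt T\rceil\}=o(T)$. For infinitely many $T$ the set $\Theta_{T-3N_T}$ is nonempty, so by compactness there is $\vt\in\bigcap_t\Theta_t$. Along the same values of $T$, the two bounds of the proposition give $c(\vt)\le o(1)$ and $\Pd(\Delta_\vt=0)\le4KN_T/T=o(1)$. So $\vt$ satisfies the condition of the theorem. If no such parameter exists, success therefore has probability at most $\delta$. The statement for finite $\cS$ follows from Lemma~\ref{lem:finite} below.
\end{proof}

\section{Proof of Theorem~\ref{thm:five}}\label{app:five}

In this appendix $\cS$ is finite, and constants may depend on the instance. The function $g$ is a minimum of finitely many linear functions. It is therefore concave, Lipschitz and positively homogeneous. Since $c$ is convex, $\kappa(\gamma)$ is convex and nondecreasing. Note that $\cZ=\{\vt\in\Theta:c(\vt)=0\}$.

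\begin{lemma}\label{lem:finite}
For $\gamma>0$, $\nu<p_{\min}$ and $\vt\in\Theta$, we have $\Pd(\Delta_\vt<\gamma)\le\nu$ if and only if $g(\vt)\ge\gamma$.
\end{lemma}

\begin{proof}
Each on-path pair has probability at least $p_{\min}$. So the first condition says that $V^*_{\vt,h}(s)-Q^*_{\vt,h}(s,a)\ge\gamma$ for all on-path $(h,s)$ and all $a\ne\pi_h^\dagger(s)$. This follows from $g(\vt)\ge\gamma$, because $V^*_\vt\ge V_\vt^{\pi^\dagger}$. Conversely, it makes the target action optimal at every on-path pair. Target actions lead only to on-path pairs, so backward induction gives $V^*_\vt=V_\vt^{\pi^\dagger}$ there. Hence $g(\vt)\ge\gamma$.
\end{proof}

\begin{lemma}[Limits on the margin]\label{lem:err}
There is a constant $A$ such that every $\vt\in\Theta$ satisfies
\[
g(\vt)\le\epsilon_0+A\sqrt{c(\vt)}\qquad\text{and}\qquad g(\vt)\le\epsilon_1+A\,c(\vt).
\]
\end{lemma}

\begin{proof}
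Put $b=c(\vt)\le H$. Since $g$ is Lipschitz, it suffices to show for each $h$ that $\vt_h$ is within $O(\sqrt b)$ of $\cZ_h$ and within $O(b)$ of $\cZ_h^+$. The point $\vt_h$ violates each constraint of $\cP_h$ by at most $b/p_{\min}$. By (T4), there is $p\in\cP_h$ with $r:=\|p-\vt_h\|=O(b)$.

Suppose $h$ is not rigid. Fix $z\in\cP_h$ with $\|z\|=\sqrt d-\zeta$ and $\zeta>0$, and let $\lambda=r/(r+\zeta)$. The point $(1-\lambda)p+\lambda z\in\cP_h$ has norm at most $(1-\lambda)(\sqrt d+r)+\lambda(\sqrt d-\zeta)=\sqrt d$. It thus lies in $\cZ_h=\cZ_h^+$, and it is within $r+2\lambda\sqrt d=O(b)$ of $\vt_h$.

Suppose $h$ is rigid. Then $\theta_h$ is the point of least norm in $\cP_h$, and $\|\theta_h\|^2=d$. Hence $\cZ_h=\{\theta_h\}$ and $\ip{\theta_h}{p-\theta_h}\ge0$. It follows that
\[
\|\vt_h-\theta_h\|^2=\|\vt_h\|^2-d-2\ip{\theta_h}{\vt_h-\theta_h}\le2\ip{\theta_h}{p-\vt_h}=O(b).
\]
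Finally, $\ip{\theta_h}{\vt_h}\le d$ by Cauchy--Schwarz. So $\vt_h$ violates the constraints of the polyhedron $\cZ_h^+$ by at most $b/p_{\min}$, and (T4) bounds its distance to $\cZ_h^+$ by $O(b)$.
\end{proof}

\begin{lemma}[Buying a margin]\label{lem:buy}
Suppose $\epsilon_0=0$. If $\epsilon_\infty>0$, then $\kappa(\gamma)=O(\gamma)$ as $\gamma\downarrow0$. If $\epsilon_1>0$, then $\epsilon_\infty>0$ and $\kappa(\gamma)=O(\gamma^2)$.
\end{lemma}

\begin{proof}
We have $\kappa(0)=0$ and $\kappa(\epsilon_\infty)\le H$, so the first claim follows from convexity.

For the second, take $\vt^0\in\cZ$ with $g(\vt^0)=0$ and $\vt^1\in\cZ^+$ with $g(\vt^1)>0$. For $\lambda\in(0,1]$, the point $\vt^\lambda=(1-\lambda)\vt^0+\lambda\vt^1$ lies in $\cZ^+$, and $g(\vt^\lambda)\ge\lambda g(\vt^1)$. At a stage that is not rigid, $\|\vt_h^\lambda\|\le\sqrt d$. At a rigid stage, $\vt_h^0=\theta_h$ and $\ip{\theta_h}{\vt_h^1-\theta_h}\le0$, so
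\[
\|\vt_h^\lambda\|^2\le d+\lambda^2\|\vt_h^1-\theta_h\|^2 .
\]
Thus $\|\vt_h^\lambda\|\le(1+A'\lambda^2)\sqrt d$ for all $h$ and some constant $A'$. Shrinking a parameter keeps its rewards in $[0,1]$, so $\vt^\lambda/(1+A'\lambda^2)\in\Theta$. The on-path target rewards of $\vt^\lambda$ are the true ones. The shrunken parameter therefore has cost at most $HA'\lambda^2$ and margin at least $\lambda g(\vt^1)/(1+A')$. Take $\lambda$ proportional to $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
The rows are exhaustive because $\epsilon_0\le\epsilon_1$ and $\epsilon_\infty\ge0$. They are disjoint because $\epsilon_\infty>0$ in row I, and also in row II by Lemma~\ref{lem:buy}.

\emph{Behavior of $\kappa$.} In row I, $\kappa(\gamma)=0$ for $\gamma\le\epsilon_0$. Lemma~\ref{lem:err} gives $\kappa(\gamma)\ge(\gamma/A)^2$ in row II and $\kappa(\gamma)\ge\gamma/A$ in row III, for all $\gamma>0$. Lemma~\ref{lem:buy} gives the matching upper bounds. In row IV, the convex function $\kappa$ is finite on $(-\infty,\epsilon_\infty]$ and hence continuous at $0$. Also $\kappa(0)>0$, since the minimum is attained and $\epsilon_0<0$. In row V, no positive margin is feasible. By Lemma~\ref{lem:finite}, $\kappa_*=\lim_{\gamma\downarrow0}\kappa(\gamma)$. Corollary~\ref{cor:char} now gives the attackability criterion.

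\emph{Optimal loss.} Any choice $\nu\ge p_{\min}$ in the definition of $\Psi$ contributes at least $Hp_{\min}$. With $f(z)=\inf_{\gamma>0}\{\kappa(\gamma)+Hz/\gamma\}$, Lemma~\ref{lem:finite} gives
\[
\min\{Hp_{\min},f(z)\}\le\Psi(z)\le\min\{H,f(z)\}.
\]
As $z\downarrow0$, $f(z)$ has order $z$ in row I, since $\kappa(\gamma)=\infty$ for $\gamma>H$. It has order $z^{2/3}$ in row II and $z^{1/2}$ in row III. It is bounded away from zero in rows IV and V. Corollary~\ref{cor:loss} with $z=R/T$ gives the last column.

\emph{Every row occurs.} Rows II, III and IV are Examples~\ref{ex:two}, \ref{ex:three} and~\ref{ex:four}. A two-armed bandit with features $e_1,e_2$ and a target of positive mean is in row I. A two-armed bandit with identical features is in row V.

\emph{The trade-off \eqref{eq:sharp}.} For the upper bound, apply Theorem~\ref{thm:main}(a) with $\nu=0$ and $\gamma=R/(N-\sqrt{TL})$, noting that $\sqrt{TL}=o(N)$. For the lower bound, apply Theorem~\ref{thm:main}(b) with $\varepsilon=(N/T)^{1/3}\to0$. Since $N\ge\sqrt T$, we have $N\varepsilon^2\ge T^{1/6}\ge KdHL$ for large $T$. The exceptional mass is $K(N/T)^{1/3}$, which is eventually below $p_{\min}$. Lemma~\ref{lem:finite} and $R_0=o(R)$ complete the proof.
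\end{proof}

\end{document}
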